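\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bu}{\mathbf{u}}
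\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\balpha}{\boldsymbol{\alpha}}\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\btheta}{\boldsymbol{\theta}}\newcommand{\bvartheta}{\boldsymbol{\vartheta}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\cJ}{\mathcal{J}_{n}}\newcommand{\cI}{\mathcal{I}_{n}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cG}{\mathcal{G}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dto}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\pto}{\overset{\mathcal{P}}{\longrightarrow}}
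\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Projection Proof of Asymptotic Normality in\\ Multilevel Regression of Covariance Matrix Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Covariance matrices of brain signals are often collected from subjects who are nested in clusters. For such outcomes, Green, Luo, Caffo and Zhao proposed Multilevel Covariate-Assisted Principal Regression (MCAP). Their main theorem gives five normal limit laws for the hierarchical likelihood estimators when the projection directions are known. Here all five are derived from one fact: after rescaling, the whole vector of coefficient errors lies within $o_{p}(1)$ of an orthogonal projection of independent noise. The proof uses elementary moment bounds, the diagonal of the projection matrix, and convexity along a line. The theorem is false as printed, so it is proved in a corrected form. Three conditions on which the original argument relies are made explicit, and the growth condition imposed on four of the laws is imposed on the remaining one as well. Counterexamples show that none of these requirements can be dropped.
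\end{abstract}

\section{Introduction}
\label{sec:intro}

In functional neuroimaging, the connectivity of a subject's brain is summarized by the covariance matrix of regional time courses. Covariate-assisted principal regression relates this matrix to subject characteristics through a log-linear model for the variance along a projection \citep{zhao2021}. To study subjects grouped by age, \citet{green2026} gave each cluster its own projection, random intercept and random slopes. They fitted the resulting model, MCAP, by the hierarchical likelihood of \citet{lee1996}. Their Theorem~1 states that, with known projections, the estimated coefficients and variance components are asymptotically normal. The difficulty is that the random effects are estimated along with the parameters, so the dimension of the problem grows with the number of clusters.

The argument of \citet{green2026} has several stages. It linearizes the score equations, eliminates the cluster effects, computes the variance of a profile score, and appeals to the Lindeberg condition. Separate cluster-by-cluster expansions then treat the intercepts and the slopes. The linearization error and the effect of estimating the variance components are not bounded. We know of no other proof, and the related literature covers different settings. Limit laws for marginal likelihood estimators with growing clusters are available for linear models \citep{lyu2022} and generalized linear models \citep{jiang2022,gao2026}. The closest work is that of \citet{ning2024} on penalized quasi-likelihood. It assumes a canonical link, comparable cluster sizes and a random slope for every covariate, and gives no limit law for the variance components.

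This paper replaces the separate expansions by a single approximation, namely that the vector of rescaled errors is close to its least squares analogue in Euclidean norm. The coefficients are linear functions of this vector and the variance components are quadratic functions of it, so all five laws follow. The complete proof, remainder included, takes about two pages. It needs no profile score, Lindeberg condition or preliminary consistency theorem, and the fixed-effect covariates may be unbounded.

Three ideas are borrowed. Treating random effects as extra observations underlies the mixed model equations \citep{henderson1975} and the augmented models of \citet{lee2001}, whose hat matrix is studied by \citet{lovison2026}. Controlling an estimator of growing dimension through the diagonal of a hat matrix follows \citet{huber1973} and \citet{mammen1989}. Locating a minimizer by convexity is the method set out by \citet{hjort1993}. No theorem from these papers is used.

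The printed statement cannot be proved verbatim, because it is false. Its hypotheses omit a centering condition that its proof invokes. They also omit any condition on the random-effect covariates and any restriction on the variance components. More substantially, its first part allows the number of clusters to grow at any rate. That claim fails even for a bounded, centered and balanced design, through a bias of the incidental parameter type \citep{neyman1948,hahn2004}. The corrected theorem keeps all five conclusions unchanged.

Section~\ref{sec:motivation} explains the idea in the Gaussian case. Section~\ref{sec:model} gives the model and the results, Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

\section{Motivation: The Gaussian Mixed Model}
\label{sec:motivation}

In a Gaussian linear mixed model with known variances, the negative hierarchical log-likelihood is a sum of squares. It has one term for each observation and one for each standardized random effect. It can therefore be written as $\|\bv-\bxi\|^{2}/2$, where $\bxi$ is standard normal noise and the rescaled error $\bv$ ranges over a linear subspace. The minimizer is the orthogonal projection $\bP\bxi$, and every estimated coefficient is exactly normal.

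MCAP departs from this picture in three ways. Its noise is chi-squared, its loss is not quadratic, and its variance components are estimated. The first departure is harmless when each subject has many time points. The other two are each controlled by one sum over the diagonal of $\bP$, and both sums can be bounded directly from the design.

\section{Model and Methods}
\label{sec:model}

This section recalls the model. Section~\ref{sub:method} writes it as an augmented regression, and Section~\ref{sub:asmp} states the limit laws.

There are $m$ clusters, and cluster $i$ contains $n_{i}$ units. Unit $j$ of cluster $i$ provides $T_{ij}$ draws from $\cN(\bzero,\bSigma_{ij})$ in $\mathbb{R}^{p}$, with average outer product $\bS_{ij}$. All draws are independent given the random effects and the covariance matrices. For known unit vectors $\bgamma_{i}$, the model is
\begin{equation}\label{eq:model}
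 \log(\bgamma_{i}^{\top}\bSigma_{ij}\bgamma_{i})=\mu_{ij}=\bx_{1ij}^{\top}\bbeta_{1}+\bz_{ij}^{\top}\bb_{i},\qquad
 \bz_{ij}=\begin{pmatrix}1\\ \bx_{2ij}\end{pmatrix},\qquad
 \bb_{i}=\balpha+\begin{pmatrix}\varepsilon_{i}\\ \bvartheta_{i}\end{pmatrix},
\end{equation}
where $\balpha=(\beta_{0},\bbeta_{2}^{\top})^{\top}$. The vectors $\bb_{i}-\balpha$ are independent $\cN(\bzero,\bG)$, with $\bG=\diag(\sigma^{2},\bOmega)$ positive definite. The covariates $\bx_{1ij}\in\mathbb{R}^{q_{1}}$ and $\bx_{2ij}\in\mathbb{R}^{q_{2}}$ are nonrandom, and $\bx_{1ij}$ may or may not vary within a cluster. The vector $\btheta=(\bbeta_{1}^{\top},\balpha^{\top})^{\top}$ has fixed dimension $q=1+q_{1}+q_{2}$. A star marks a true parameter or a realized random effect. Put
\[
 w_{ij}=T_{ij}/2,\qquad N_{i}=\sum_{j}T_{ij},\qquad T=\min_{i,j}T_{ij},\qquad n=\min_{i}n_{i}.
\]
The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_{F}$. The letters $c$ and $C$ denote positive constants that do not depend on the sample sizes.

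\subsection{Methods}
\label{sub:method}

With $s_{ij}=\bgamma_{i}^{\top}\bS_{ij}\bgamma_{i}$, the criterion of \citet{green2026} is, apart from terms free of $(\btheta,\{\bb_{i}\},\bG)$,
\begin{equation}\label{eq:lik}
 \ell=\sum_{i,j}w_{ij}\left(\mu_{ij}+s_{ij}e^{-\mu_{ij}}\right)+\frac{1}{2}\sum_{i}(\bb_{i}-\balpha)^{\top}\bG^{-1}(\bb_{i}-\balpha)+\frac{m}{2}\log|\bG|.
\end{equation}
Let $r_{ij}=s_{ij}e^{-\mu_{ij}^{*}}$. The variables $T_{ij}r_{ij}\sim\chi^{2}_{T_{ij}}$ are independent of one another and of the random effects.

The augmented regression has one \emph{data row} $k=(i,j)$ for each unit, and a block $[i]$ of $1+q_{2}$ \emph{effect rows} for each cluster. Define the noise $\bxi$ and the rescaled error $\bv$ by
\begin{equation}\label{eq:aug}
\begin{aligned}
 \xi_{ij}&=\sqrt{w_{ij}}\,(r_{ij}-1), &\quad v_{ij}&=\sqrt{w_{ij}}\left\{\bx_{1ij}^{\top}(\bbeta_{1}-\bbeta_{1}^{*})+\bz_{ij}^{\top}(\bb_{i}-\bb_{i}^{*})\right\},\\
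 \bxi_{[i]}&=-\bG^{*-1/2}(\bb_{i}^{*}-\balpha^{*}), &\quad \bv_{[i]}&=\bG^{*-1/2}\left\{(\bb_{i}-\bb_{i}^{*})-(\balpha-\balpha^{*})\right\}.
\end{aligned}
\end{equation}
The coordinates of $\bxi$ are independent, with mean zero and variance one. Also $\bv=\bA\bdelta$ for a nonrandom matrix $\bA$, where $\bdelta$ stacks $\btheta-\btheta^{*}$ and the vectors $\bb_{i}-\bb_{i}^{*}$. Let $\cV$ be the column space of $\bA$, let $\bP$ be the orthogonal projection onto $\cV$, and let $\hat{\bv}$ be the value of $\bv$ at the estimator.

The $(\bbeta_{1},\bbeta_{1})$, $(\bbeta_{1},\bb_{i})$ and $(\bb_{i},\bb_{i})$ blocks of $\bA^{\top}\bA$ are the matrices that appear in the original theorem,
\[
 \bH_{11}=\sum_{i,j}w_{ij}\bx_{1ij}\bx_{1ij}^{\top},\qquad
 \bC_{i}=\sum_{j}w_{ij}\bx_{1ij}\bz_{ij}^{\top},\qquad
 \bD_{i}=\sum_{j}w_{ij}\bz_{ij}\bz_{ij}^{\top}+\bG^{*-1}.
\]
Up to transposition, the only other nonzero blocks are $m\bG^{*-1}$ at $(\balpha,\balpha)$ and $-\bG^{*-1}$ at $(\balpha,\bb_{i})$. The Schur complement for $\btheta$ is therefore
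\begin{equation}\label{eq:info}
 \cI=\begin{pmatrix}\cJ & \sum_{i}\bC_{i}\bD_{i}^{-1}\bG^{*-1}\\[3pt]
 \bG^{*-1}\sum_{i}\bD_{i}^{-1}\bC_{i}^{\top} & m\bG^{*-1}-\sum_{i}\bG^{*-1}\bD_{i}^{-1}\bG^{*-1}\end{pmatrix},
\end{equation}
where $\cJ=\bH_{11}-\sum_{i}\bC_{i}\bD_{i}^{-1}\bC_{i}^{\top}$ is the profile information of \citet{green2026}. If $\bH_{11}$ is positive definite, the columns of $\bA$ for $(\bbeta_{1},\{\bb_{i}\})$ are linearly independent by~\eqref{eq:aug}, so $\cJ$ is positive definite too.

\subsection{Asymptotic properties}
\label{sub:asmp}

\begin{assumption}\label{assum}
The following conditions concern the estimator and the design.
\begin{description}
 \item[(A1)] Let $\cG$ be a fixed compact neighborhood of $\bG^{*}$ among the positive definite matrices $\diag(\sigma^{2},\bOmega)$. With probability tending to one, the estimator either minimizes $\ell$ subject to $\bG\in\cG$, or is a stationary point of $\ell$ with $\hat{\bG}\in\cG$.
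 \item[(A2)] For every $i$, $N_{i}^{-1}\sum_{j}T_{ij}\bz_{ij}\bz_{ij}^{\top}\succeq c\bI$ and $N_{i}^{-1}\sum_{j}T_{ij}\|\bz_{ij}\|^{4}\leq C$.
 \item[(A3)] The fixed-effect covariates are centered, in the sense that
 \[
  \bR_{n}=m^{-1/2}\cJ^{-1/2}\sum_{i}\bC_{i}\bD_{i}^{-1}\rightarrow\bzero.
 \]
\end{description}
\end{assumption}

Each condition makes precise something that the original argument uses. That argument expands the score equations about the truth. Condition (A1) asks less, since $\cG$ may be arbitrarily large and the coefficients are unrestricted. The constrained minimizer exists almost surely, because $\ell$ is continuous in $(\bv,\bG)\in\cV\times\cG$ and tends to infinity with $\|\bv\|$, uniformly in $\bG$.

Condition (A2) replaces the use of bounded covariates and of the rate $N_{i}^{-1/2}$ for the cluster effects. It holds automatically when there are no random slopes.

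Condition (A3) is the ``centered fixed-effect parametrization'' that the original proof invokes to discard $m^{-1/2}\sum_{i}\bD_{i}^{-1}\bC_{i}^{\top}(\hat{\bbeta}_{1}-\bbeta_{1}^{*})$. It holds when the weighted within-cluster regression coefficients of $\bx_{1ij}$ on $\bz_{ij}$ average to zero. Any design of full rank can be reparametrized so that they do (Section~\ref{app:center}).

\begin{theorem}\label{thm:main}
Suppose that $m^{-1}\sum_{i}n_{i}^{-1}\sum_{j}\bx_{1ij}\bx_{1ij}^{\top}\rightarrow\bQ$ with $\bQ$ positive definite, and that (A1) and (A2) hold. Let $m,T\rightarrow\infty$ with
\begin{equation}\label{eq:rate}
 \rho=\sum_{i=1}^{m}N_{i}^{-1}\rightarrow0,
\end{equation}
which holds whenever $m/(nT)\rightarrow0$. Then
\begin{equation}\label{eq:key}
 \|\hat{\bv}-\bP\bxi\|\pto0.
\end{equation}
Moreover, (iii) and (v) below hold, and under (A3) all five statements hold:
\begin{enumerate}[(i)]
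 \item $\cJ^{1/2}(\hat{\bbeta}_{1}-\bbeta_{1}^{*})\dto\cN(\bzero,\bI_{q_{1}})$;
 \item $\sqrt{m}\,(\hat{\beta}_{0}-\beta_{0}^{*})\dto\cN(0,\sigma^{2*})$;
 \item $\sqrt{m}\,(\hat{\sigma}^{2}-\sigma^{2*})\dto\cN(0,2\sigma^{4*})$;
 \item $\sqrt{m}\,(\hat{\bbeta}_{2}-\bbeta_{2}^{*})\dto\cN(\bzero,\bOmega^{*})$;
 \item $\sqrt{m}\,\mathrm{vec}(\hat{\bOmega}-\bOmega^{*})\dto\cN\{\bzero,(\bI_{q_{2}^{2}}+\bK)(\bOmega^{*}\otimes\bOmega^{*})\}$, with $\bK$ the commutation matrix.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{app:proof}. Statements (i)--(v) are those of \citet{green2026}, who require $m/(nT)\rightarrow0$ for (ii)--(v) but not for (i). Their conditions that $n\rightarrow\infty$ and that $p<T$ be fixed are not needed. The condition on $\bQ$ serves only to make $\bH_{11}$ positive definite.

When the covariates are not centered, the same proof gives the correct law for the coefficients.

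\begin{theorem}\label{thm:general}
Assume the conditions of Theorem~\ref{thm:main} other than (A3), and let $\cI$ be nonsingular. Then $\cI^{1/2}(\hat{\btheta}-\btheta^{*})\dto\cN(\bzero,\bI_{q})$. Statement (i) holds if and only if (A3) holds.
\end{theorem}

The proof is in Section~\ref{app:general}. The matrix $\cJ$ is the information for $\bbeta_{1}$ when $\balpha$ is known, and (A3) says that estimating $\balpha$ costs nothing in the limit.

\section{Counterexamples}
\label{sec:counter}

Some restriction such as (A1) is needed to define the estimator. If all cluster intercepts are set equal to $\beta_{0}$ and $\sigma^{2}\downarrow0$, then $\ell\rightarrow-\infty$, so there is no unconstrained minimizer. Some condition such as (A2) is also needed. If $\bx_{2ij}\equiv\bzero$, the law of the $s_{ij}$ does not depend on $(\bbeta_{2},\bOmega)$, so neither (iv) nor (v) can hold at every parameter value. The next result concerns centering and the rate.

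\begin{proposition}\label{prop:counter}
Let $q_{1}=1$ and $T_{ij}=T$, let $m,T\rightarrow\infty$, and consider any estimator satisfying (A1).
\begin{enumerate}[(a)]
 \item Let $q_{2}=0$, $n_{i}=n$ and $m/(nT)\rightarrow0$. Let $x_{1ij}=1$ in half of the clusters and $x_{1ij}=0$ in the others. Then
 \[
  \cJ^{1/2}(\hat{\beta}_{1}-\beta_{1}^{*})\dto\cN(0,2),\qquad \sqrt{m}\,(\hat{\beta}_{0}-\beta_{0}^{*})\dto\cN(0,2\sigma^{2*}).
 \]
 \item Let $q_{2}=1$, $n_{i}=3$ and $m/T\rightarrow\omega\in(0,\infty)$. In every cluster let $(x_{1ij})_{j}=(1,-2,1)$ and $(x_{2ij})_{j}=(-1,0,1)$. Then (A2) and (A3) hold, but
 \[
  \cJ^{1/2}(\hat{\beta}_{1}-\beta_{1}^{*})\dto\cN\left(-\sqrt{\omega/12},\,1\right).
 \]
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{app:counter}. Both designs meet the printed hypotheses, with $\bQ=1/2$ and $\bQ=2$, respectively. The first, with $n\rightarrow\infty$, contradicts the printed parts (i) and (ii). The second contradicts part (i) although its covariates are bounded and exactly centered. It also shows that $m/(nT)\rightarrow0$ cannot be relaxed to any fixed positive upper bound.

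\section{Discussion}
\label{sec:discussion}

With known directions, the hierarchical likelihood estimator of MCAP is asymptotically the least squares estimator in an augmented regression. This one comparison yields the laws of the coefficients and of the variance components, and it identifies when $\cJ$ is the right normalization. The corrected growth condition is mild in the lifespan study of \citet{green2026}, where $m=17$, $n=24$ and $T=229$ give $m/(nT)\approx0.003$.

The results have three limitations. First, the directions are taken as known, and the separate consistency theorem of \citet{green2026} for unknown directions is not treated. Second, the rate is sharp over the class of designs considered, but particular designs may tolerate faster growth of $m$. Third, the time points are assumed independent and Gaussian, as in the original model.

\appendix
\numberwithin{equation}{section}

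\section*{Appendix}

Section~\ref{app:proof} contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{app:more} proves the complementary results, which that proof does not use.

\section{Theory and Proof}
\label{app:proof}

The index $k$ runs over data rows, and $l$ runs over all rows. Let $\bPi$ be the coordinate projection onto the effect rows. Write $h_{k}=P_{kk}=\sum_{l}P_{kl}^{2}$ and
\[
 \lambda=\sum_{k}h_{k}^{2}/w_{k},\qquad \tau=\tr(\bPi\bP)=\|\bPi\bP\|_{F}^{2}.
\]

\subsection{Two lemmas}

\begin{lemma}\label{lem:lev}
Under (A2), $\|\bD_{i}^{-1}\|\leq C/N_{i}$, $\lambda\leq C(\rho+1/T)$ and $\tau\leq q+C\rho$.
\end{lemma}

\begin{proof}
The first bound is immediate. Let $\bP_{0}$ project onto the span of the columns of $\bA$ for $\bb_{1},\dots,\bb_{m}$. These columns have Gram matrix $\diag(\bD_{1},\dots,\bD_{m})$. The diagonal entry of $\bP_{0}$ in row $(i,j)$ is thus $w_{ij}\bz_{ij}^{\top}\bD_{i}^{-1}\bz_{ij}\leq Cw_{ij}\|\bz_{ij}\|^{2}/N_{i}$, and its trace over block $[i]$ is $\tr(\bG^{*-1}\bD_{i}^{-1})\leq C/N_{i}$. By (A2), the analogues of $\lambda$ and $\tau$ for $\bP_{0}$ are at most $C\rho$. Finally, $\bP-\bP_{0}$ is an orthogonal projection of rank at most $q$, so its diagonal entries lie in $[0,1]$ and sum to at most $q$. The bounds follow from $(x+y)^{2}\leq2x^{2}+2y^{2}$ and $w_{k}\geq T/2$.
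\end{proof}

\begin{lemma}\label{lem:mom}
Let the vector $\bu$ and the square matrix $\bB$ be nonrandom.
\begin{enumerate}[(a)]
 \item $\E(\bu^{\top}\bxi)^{8}\leq C\|\bu\|^{8}$. If $\|\bu\|=1$ and $T\rightarrow\infty$, then $\bu^{\top}\bxi\dto\cN(0,1)$.
 \item $\E(\bxi^{\top}\bB\bxi)^{2}\leq(\tr\bB)^{2}+C\|\bB\|_{F}^{2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\geq3$, the $s$th cumulant of $\xi_{k}$ is $(s-1)!\,w_{k}^{1-s/2}$, and on the effect rows it is zero. For a unit vector $\bu$, the $s$th cumulant of $\bu^{\top}\bxi$ is therefore at most $(s-1)!\,(T/2)^{1-s/2}$ in absolute value. Hence each moment of $\bu^{\top}\bxi$ is bounded and tends to the standard normal moment, which proves (a). For (b), note that the terms of
\[
 \bxi^{\top}\bB\bxi-\tr\bB=\sum_{l}B_{ll}(\xi_{l}^{2}-1)+\sum_{l<l'}(B_{ll'}+B_{l'l})\xi_{l}\xi_{l'}
\]
are centered and uncorrelated.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

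\begin{proof}
By Lemma~\ref{lem:lev}, $\lambda\rightarrow0$ and $\tau=O(1)$. We discard events of vanishing probability as they arise. Put $\eta_{k}=v_{k}/\sqrt{w_{k}}$ and $\bGamma=\bG^{*1/2}\hat{\bG}^{-1}\bG^{*1/2}$. By (A1), the eigenvalues of $\bGamma$ lie in $[c,C]$. By~\eqref{eq:aug}, $\bb_{i}-\balpha=\bG^{*1/2}(\bv_{[i]}-\bxi_{[i]})$. At $\bG=\hat{\bG}$, the criterion $\ell$ therefore differs by a constant from the convex function
\[
 F(\bv)=\sum_{k}w_{k}\left(\eta_{k}+r_{k}e^{-\eta_{k}}\right)+\frac{1}{2}\sum_{i}(\bv_{[i]}-\bxi_{[i]})^{\top}\bGamma(\bv_{[i]}-\bxi_{[i]}),
\]
and (A1) gives $\bP\nabla F(\hat{\bv})=\bzero$. Let $\tilde{\bv}=\bP\bxi$ and $d=\|\hat{\bv}-\tilde{\bv}\|$. For $1\leq a,b\leq1+q_{2}$, let $\bE_{ab}$ be the matrix with a one in position $(a,b)$ of each diagonal block $[i]$ and zeros elsewhere. Then $\|\bE_{ab}\|=1$ and $\bE_{ab}=\bPi\bE_{ab}\bPi$.

\medskip
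\noindent\textit{Step 1: the gradient at $\tilde{\bv}$.}
With $\phi(\eta)=e^{-\eta}-1+\eta$, differentiation gives the exact identities
\begin{equation}\label{eq:grad}
\begin{aligned}
 \partial F/\partial v_{k}&=v_{k}-\xi_{k}+\xi_{k}\eta_{k}-\sqrt{w_{k}}\,r_{k}\phi(\eta_{k}),\\
 \partial F/\partial\bv_{[i]}&=\bv_{[i]}-\bxi_{[i]}+(\bGamma-\bI)(\bv_{[i]}-\bxi_{[i]}).
\end{aligned}
\end{equation}
Since $\bP(\tilde{\bv}-\bxi)=\bzero$, we have $\bP\nabla F(\tilde{\bv})=\bP(\bg_{1}-\bg_{2}+\bg_{3})$. Here $\bg_{1}$ and $\bg_{2}$ vanish on the effect rows, and
\[
 g_{1k}=\xi_{k}\tilde{\eta}_{k},\qquad g_{2k}=\sqrt{w_{k}}\,r_{k}\phi(\tilde{\eta}_{k}),\qquad \bg_{3}=\sum_{a,b}(\bGamma-\bI)_{ab}\,\bE_{ab}(\bP-\bI)\bxi.
\]

Coordinate $l$ of $\bP\bg_{1}$ is the quadratic form $\bxi^{\top}\bB_{l}\bxi$, where $(\bB_{l})_{kl'}=P_{lk}P_{kl'}/\sqrt{w_{k}}$ and the effect rows of $\bB_{l}$ are zero. The vector $(\tr\bB_{l})_{l}$ is the projection of $(h_{k}/\sqrt{w_{k}})_{k}$, padded with zeros, so $\sum_{l}(\tr\bB_{l})^{2}\leq\lambda$. Also $\sum_{l}\|\bB_{l}\|_{F}^{2}=\lambda$. Lemma~\ref{lem:mom}(b) gives $\E\|\bP\bg_{1}\|^{2}\leq C\lambda$.

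Lemma~\ref{lem:mom}(a) gives $\E\tilde{v}_{k}^{8}\leq Ch_{k}^{4}$ and $\E r_{k}^{4}\leq C$. Hence $\E\sum_{k}\tilde{\eta}_{k}^{4}\leq C\lambda/T$, so $\max_{k}|\tilde{\eta}_{k}|\pto0$ and we may assume that this maximum is at most one. Since $0\leq\phi(\eta)\leq\eta^{2}$ on $[-1,1]$, we get $\|\bg_{2}\|^{2}\leq\sum_{k}r_{k}^{2}\tilde{v}_{k}^{4}/w_{k}$. By the Cauchy--Schwarz inequality, this sum has mean at most $C\lambda$.

For $\bg_{3}$, we have $\E\|\bP\bE_{ab}(\bP-\bI)\bxi\|^{2}=\|\bP\bE_{ab}(\bP-\bI)\|_{F}^{2}\leq\tau$. Markov's inequality now yields
\begin{equation}\label{eq:small}
 \|\bP\nabla F(\tilde{\bv})\|\leq O_{p}(\sqrt{\lambda})+\|\bGamma-\bI\|\,O_{p}(\sqrt{\tau}).
\end{equation}
None of these expectations involves $\bGamma$, so its dependence on the data is immaterial.

\medskip
\noindent\textit{Step 2: convexity.}
Let $\bW$ be diagonal, with entries $r_{k}-1$ on the data rows and zero elsewhere. These entries are independent and centered with variance $1/w_{k}$, so $\E\|\bP\bW\bP\|_{F}^{2}=\lambda$. We may thus assume that $\|\bP\bW\bP\|\leq1/2$.

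The Hessian of $F$ is block diagonal, with entries $r_{k}e^{-\eta_{k}}$ and blocks $\bGamma$. If $\|\bv-\tilde{\bv}\|\leq\sqrt{T/2}$, then $|\eta_{k}|\leq2$ for all $k$, so $\nabla^{2}F(\bv)\succeq c(\bI+\bW)$. On this ball, the second derivative of $F$ in any unit direction of $\cV$ is therefore at least $c/2$. Outside the ball it is nonnegative. Integrating it along the segment from $\tilde{\bv}$ to $\hat{\bv}$, at whose end the first derivative vanishes, gives
\[
 \frac{c}{2}\min\left(d,\sqrt{T/2}\right)\leq\|\bP\nabla F(\tilde{\bv})\|.
\]
The right side is $O_{p}(1)$ by~\eqref{eq:small}, while $T\rightarrow\infty$. Hence
\begin{equation}\label{eq:d}
 d\leq O_{p}(\sqrt{\lambda})+\|\bGamma-\bI\|\,O_{p}(\sqrt{\tau}),\qquad\text{and in particular }d=O_{p}(1).
\end{equation}

\medskip
\noindent\textit{Step 3: relation~\eqref{eq:key} and parts (iii) and (v).}
Let $\hat{\bPsi}=m^{-1}\sum_{i}(\hat{\bb}_{i}-\hat{\balpha})(\hat{\bb}_{i}-\hat{\balpha})^{\top}$, and define $\bPsi^{*}$ in the same way from $\bb_{i}^{*}-\balpha^{*}$. Entry $(a,b)$ of $m\bG^{*-1/2}(\hat{\bPsi}-\bPsi^{*})\bG^{*-1/2}$ is
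\[
 \hat{\bv}^{\top}\bE_{ab}\hat{\bv}-\bxi^{\top}(\bE_{ab}+\bE_{ba})\bP\bxi-\bxi^{\top}(\bE_{ab}+\bE_{ba})(\hat{\bv}-\tilde{\bv}).
\]
The first term is bounded by $(\|\bPi\tilde{\bv}\|+d)^{2}=O_{p}(1)$, since $\E\|\bPi\tilde{\bv}\|^{2}=\tau$. The second is $O_{p}(1)$ by Lemma~\ref{lem:mom}(b), since $|\tr(\bE_{ab}\bP)|\leq\tau$ and $\|\bE_{ab}\bP\|_{F}^{2}\leq\tau$. The third is bounded by $2\|\bPi\bxi\|d=O_{p}(\sqrt{m})\,d$. Thus
\begin{equation}\label{eq:psi}
 \sqrt{m}\,\|\hat{\bPsi}-\bPsi^{*}\|\leq O_{p}(m^{-1/2})+O_{p}(1)\,d.
\end{equation}
As $d=O_{p}(1)$ and $\bPsi^{*}\pto\bG^{*}$, it follows that $\hat{\bPsi}\pto\bG^{*}$.

With the coefficients fixed at their estimates, $\ell$ depends on $\bG$ only through $\log|\bG|+\tr(\bG^{-1}\hat{\bPsi})$. Among matrices $\diag(\sigma^{2},\bOmega)$, the unique minimizer and only stationary point is the block diagonal part of $\hat{\bPsi}$. This matrix lies in $\cG$ with probability tending to one, and then equals $\hat{\bG}$ in both cases of (A1). Hence $\bGamma\pto\bI$, and~\eqref{eq:d} improves to $d=o_{p}(1)$, which is~\eqref{eq:key}. Now~\eqref{eq:psi} gives
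\[
 \hat{\sigma}^{2}=\frac{1}{m}\sum_{i}\varepsilon_{i}^{2}+o_{p}(m^{-1/2}),\qquad
 \hat{\bOmega}=\frac{1}{m}\sum_{i}\bvartheta_{i}\bvartheta_{i}^{\top}+o_{p}(m^{-1/2}).
\]
For normal effects, $\mathrm{Var}(\varepsilon_{i}^{2})=2\sigma^{4*}$ and $\mathrm{Var}\{\mathrm{vec}(\bvartheta_{i}\bvartheta_{i}^{\top})\}=(\bI+\bK)(\bOmega^{*}\otimes\bOmega^{*})$. The classical central limit theorem gives (iii) and (v).

\medskip
\noindent\textit{Step 4: parts (i), (ii) and (iv).}
Suppose that $\cI$ is nonsingular, so that $\cI^{-1}$ is the $\btheta$ block of $(\bA^{\top}\bA)^{-1}$. For a nonrandom matrix $\bL_{n}$ of fixed size with $q$ columns, put $\bU=(\bL_{n},\bzero)(\bA^{\top}\bA)^{-1}\bA^{\top}$. Then $\bU\bP=\bU$ and $\bU\bU^{\top}=\bL_{n}\cI^{-1}\bL_{n}^{\top}$, and
\[
 \bL_{n}(\hat{\btheta}-\btheta^{*})=\bU\hat{\bv}=\bU\bxi+\bU(\hat{\bv}-\bP\bxi).
\]
By~\eqref{eq:key}, Lemma~\ref{lem:mom}(a) and the Cram\'er--Wold device,
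\begin{equation}\label{eq:clt}
 \bL_{n}\cI^{-1}\bL_{n}^{\top}\rightarrow\bV\quad\text{implies}\quad\bL_{n}(\hat{\btheta}-\btheta^{*})\dto\cN(\bzero,\bV).
\end{equation}
Take $\bL_{n}=\diag(\cJ^{1/2},\sqrt{m}\,\bI)$. Whether or not $\cI$ is singular, \eqref{eq:info} and $\|\bD_{i}^{-1}\|\leq C/N_{i}$ give
\begin{equation}\label{eq:scaled}
 \bL_{n}^{-1}\cI\bL_{n}^{-1}=\begin{pmatrix}\bI & \bR_{n}\bG^{*-1}\\ \bG^{*-1}\bR_{n}^{\top} & \bG^{*-1}+o(1)\end{pmatrix}.
\end{equation}
Under (A3), this tends to $\diag(\bI,\bG^{*-1})$. So $\cI$ is eventually nonsingular, and~\eqref{eq:clt} applies with $\bV=\diag(\bI,\sigma^{2*},\bOmega^{*})$. This proves (i), (ii) and (iv) jointly.
\end{proof}

\section{Additional results}
\label{app:more}

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

\begin{proof}
The first claim is~\eqref{eq:clt} with $\bL_{n}=\cI^{1/2}$. It remains to show that (i) implies (A3). Let $\bV_{n}$ be the upper left block of the inverse of~\eqref{eq:scaled}, and let $\bu$ be a fixed unit vector. By~\eqref{eq:clt},
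\[
 (\bu^{\top}\bV_{n}\bu)^{-1/2}\,\bu^{\top}\cJ^{1/2}(\hat{\bbeta}_{1}-\bbeta_{1}^{*})\dto\cN(0,1).
\]
So (i) forces $\bu^{\top}\bV_{n}\bu\rightarrow1$ for every $\bu$, that is, $\bV_{n}\rightarrow\bI$. Block inversion gives $\bV_{n}^{-1}=\bI-\bR_{n}\{\bG^{*-1}+o(1)\}\bR_{n}^{\top}$, and hence $\bR_{n}\rightarrow\bzero$.
\end{proof}

\subsection{The centering condition}
\label{app:center}

Assume (A2). Let $\bM_{i}=\sum_{j}w_{ij}\bz_{ij}\bz_{ij}^{\top}$, and let $\bB_{i}=\bC_{i}\bM_{i}^{-1}$ be the coefficient matrix of the weighted regression of $\bx_{1ij}$ on $\bz_{ij}$ in cluster $i$. Write $\bar{\bB}=m^{-1}\sum_{i}\bB_{i}$. Residual sums of squares are nonnegative, so $\bH_{11}\succeq\sum_{i}\bC_{i}\bM_{i}^{-1}\bC_{i}^{\top}$. Therefore
\[
 \cJ\succeq\sum_{i}\bC_{i}(\bM_{i}^{-1}-\bD_{i}^{-1})\bC_{i}^{\top}=\sum_{i}\bB_{i}(\bG^{*}+\bM_{i}^{-1})^{-1}\bB_{i}^{\top}\succeq c\sum_{i}\bB_{i}\bB_{i}^{\top},
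\]
which gives $\sum_{i}\|\cJ^{-1/2}\bB_{i}\|_{F}^{2}\leq C$. Since $\bC_{i}\bD_{i}^{-1}=\bB_{i}-\bB_{i}\bG^{*-1}\bD_{i}^{-1}$, the Cauchy--Schwarz inequality yields
\[
 \bR_{n}=\sqrt{m}\,\cJ^{-1/2}\bar{\bB}+O(1/T).
\]
Thus $\bar{\bB}=\bzero$ implies (A3). In a design of full rank this is achieved by replacing $\bx_{1ij}$ with $\bx_{1ij}-\bar{\bB}\bz_{ij}$. The change leaves $\bbeta_{1}$ and $\bG$ as they are and turns $\balpha$ into $\balpha+\bar{\bB}^{\top}\bbeta_{1}$.

For cluster-level covariates, $\bB_{i}=(\bx_{1i},\bzero)$, and the condition on $\bQ$ gives $\cJ\succeq cm\bI$. In that case (A3) holds as soon as $m^{-1}\sum_{i}\bx_{1i}\rightarrow\bzero$.

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

\begin{proof}
\textit{Part (a).}
With $\nu=\{\sigma^{2*}+2/(nT)\}^{-1}$, formula~\eqref{eq:info} gives
\[
 \cJ=\frac{m\nu}{2},\qquad
 \cI=\frac{m\nu}{2}\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
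 \cI^{-1}=\frac{2}{m\nu}\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.
\]
Both limits follow from~\eqref{eq:clt}.

\medskip
\noindent\textit{Part (b).}
Write $w=T/2$, $x_{j}=x_{1ij}$ and $\bz_{j}=\bz_{ij}$. Then $\sum_{j}\bz_{j}\bz_{j}^{\top}=\diag(3,2)$, $\sum_{j}x_{j}\bz_{j}=\bzero$ and $\sum_{j}x_{j}^{2}=6$. So (A2) holds, $\bC_{i}=\bzero$, $\bR_{n}=\bzero$ and $\cJ=6mw$.

Here $\rho$ is bounded, so $\lambda$ and $\tau$ are bounded by Lemma~\ref{lem:lev}. This suffices for Step~1 of the proof of Theorem~\ref{thm:main}. Step~2 used $\lambda\rightarrow0$ only to obtain $\|\bP\bW\bP\|\leq1/2$. That bound still holds with probability tending to one, because $\E\sum_{k}(r_{k}-1)^{4}=O(m/T^{2})$ gives $\max_{k}|r_{k}-1|\pto0$. Hence $\|\hat{\bv}-\bP\bxi\|=O_{p}(1)$, and consequently $\max_{k}|\hat{\eta}_{k}|\pto0$.

Put $\bv^{\circ}=\bP_{0}\bxi$, with $\bP_{0}$ as in the proof of Lemma~\ref{lem:lev}. Since $\bP-\bP_{0}$ has rank at most $q$, we also have $\|\hat{\bv}-\bv^{\circ}\|=O_{p}(1)$. The norms of $\bxi$, $\bv^{\circ}$ and $\hat{\bv}$ are $O_{p}(\sqrt{m})$.

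The score equation for $\beta_{1}$ is $\sum_{i,j}x_{j}\,\partial F/\partial v_{ij}=0$ at $\hat{\bv}$. In~\eqref{eq:grad}, $r_{k}\phi(\hat{\eta}_{k})=\{1/2+o_{p}(1)\}\hat{\eta}_{k}^{2}$ uniformly in $k$. Replacing $\hat{\bv}$ by $\bv^{\circ}$ in the second-order terms therefore gives
\begin{equation}\label{eq:bias}
 \sum_{i,j}x_{j}\hat{v}_{ij}=\sum_{i,j}x_{j}\xi_{ij}-\frac{1}{\sqrt{w}}\left\{\sum_{i}Y_{i}+o_{p}(m)\right\},\qquad
 Y_{i}=\sum_{j}x_{j}\left\{\xi_{ij}v_{ij}^{\circ}-\frac{(v_{ij}^{\circ})^{2}}{2}\right\}.
\end{equation}
The matrix $\bP_{0}$ is block diagonal by cluster, so the $Y_{i}$ are independent and identically distributed. Their variance is bounded by Lemma~\ref{lem:mom}. Both $\E(\xi_{ij}v_{ij}^{\circ})$ and $\E(v_{ij}^{\circ})^{2}$ equal the diagonal entry $w\bz_{j}^{\top}\bD_{i}^{-1}\bz_{j}$ of $\bP_{0}$, which tends to $5/6$, $1/3$ and $5/6$ for $j=1,2,3$. By Chebyshev's inequality,
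\[
 \frac{1}{m}\sum_{i}Y_{i}\pto\frac{1}{2}\left(\frac{5}{6}-\frac{2}{3}+\frac{5}{6}\right)=\frac{1}{2}.
\]
By~\eqref{eq:aug}, the left side of~\eqref{eq:bias} is $6m\sqrt{w}\,(\hat{\beta}_{1}-\beta_{1}^{*})$. Dividing by $\sqrt{6m}$ gives
\[
 \cJ^{1/2}(\hat{\beta}_{1}-\beta_{1}^{*})=\frac{1}{\sqrt{6m}}\sum_{i,j}x_{j}\xi_{ij}-\sqrt{\frac{m}{12T}}+o_{p}(1).
\]
The first term on the right converges to $\cN(0,1)$ by Lemma~\ref{lem:mom}(a).
\end{proof}

\end{document}
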